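\documentclass{article}
\usepackage[letterpaper,margin=1.15in]{geometry}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of Claim.}}{\hfill$\diamond$\end{trivlist}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\boldsymbol{A}}
\newcommand{\D}{\boldsymbol{D}}
\newcommand{\Inc}{\boldsymbol{M}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\spn}{span}

\title{Solving block-sparse integer programs\\ with bounded subdeterminants via signed graphs}
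\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Integer programs with bounded subdeterminants can be solved in polynomial time if every constraint involves at most two variables.
We extend this result to programs with arbitrarily many longer constraints, under a sparsity assumption.
The longer constraints connect the variables into blocks, and we assume that feasible solutions have a bounded number of non-zero entries in each block.
It follows that a maximum weight independent set can be found in polynomial time in every hypergraph with bounded subdeterminants whose hyperedges of size at least three form a laminar family.
The same holds with bounded quotas on these hyperedges.
The algorithm rests on a structure theorem that needs no sparsity assumption.
After deleting a bounded number of blocks, every component of a matrix with bounded subdeterminants is totally unimodular or is described, up to transposition, by a signed graph with totally unimodular attachments.
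\end{abstract}

\section{Introduction}\label{sec:intro}

For $\A\in\Z^{m\times n}$, let $\Delta(\A)$ be the largest absolute value of the determinant of a square submatrix, where the empty submatrix counts as $1$.
The matrix is \emph{totally $\Delta$-modular} if $\Delta(\A)\le\Delta$, and \emph{totally unimodular (TU)} if $\Delta(\A)=1$.
It is conjectured that, for every fixed $\Delta$, the integer program
\begin{equation}\tag{IP}\label{IP}
\max\{w^\top x:\ \A x\le b,\ x\in\Z^n\}
\end{equation}
with integer data can be solved in polynomial time whenever $\A$ is totally $\Delta$-modular.
For matrices that come from graphs, this is known.

\begin{theorem}[Fiorini, Joret, Weltge, and Yuditsky \cite{FJWY}]\label{thm:FJWY}
For fixed $\Delta$, \eqref{IP} can be solved in polynomial time if $\A$ is totally $\Delta$-modular and has at most two non-zero entries per row.
\end{theorem}

Caoduro, Neuwohner, and Paat \cite{CNP} propose to extend Theorem~\ref{thm:FJWY} by admitting an unbounded number of further rows whose supports interact in a restricted way, as the hyperedges of a disjoint or laminar hypergraph do.
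Their goal is to describe such hypergraphs under a bound on the subdeterminants, and then to solve the independent set and matching problems in them.
They settle the structure for $\Delta=1$, where the obstructions are odd cycles, tree houses, and avocados.

We obtain a structure theorem and an algorithm for every $\Delta$.
Our arguments use only the following decomposition of the columns.

\begin{definition}\label{def:blocks}
A row of $\A$ is \textbf{long} if it has at least three non-zero entries.
The \textbf{blocks} of $\A$ are the classes of the finest partition of the columns in which the support of every long row lies in one class.
We call \eqref{IP} \textbf{$k$-block-sparse} if every feasible solution has at most $k$ non-zero entries in each block.
\end{definition}

\begin{theorem}\label{thm:main}
For fixed $\Delta$ and $k$, \eqref{IP} can be solved in polynomial time if $\A$ is totally $\Delta$-modular and the program is $k$-block-sparse.
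\end{theorem}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:main}.
The number and the sizes of the blocks are not restricted, and neither is the number of non-zero entries in a row or column.
Theorem~\ref{thm:FJWY}, which we use as a subroutine, is the case where all blocks are singletons.

For a hypergraph $G$, let $\Inc(G)$ be its vertex--hyperedge incidence matrix.
A hyperedge is \emph{proper} if it has size at least $3$.
A vertex set is \emph{independent} if it contains at most one vertex of each hyperedge.

\begin{corollary}\label{cor:laminar}
Fix $\Delta$ and $k$.
Let $G$ be a hypergraph whose proper hyperedges form a laminar family and for which $\Inc(G)$ is totally $\Delta$-modular.
The following can be computed in polynomial time.
\begin{enumerate}[(i)]
\item A maximum weight independent set.
More generally, a maximum weight vertex set that meets given lower and upper quotas on the hyperedges, provided that the upper quotas of the proper hyperedges are at most $k$.
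\item If all hyperedges have size at most $k$: a maximum weight matching, and an optimal solution of \eqref{IP} with $\A=\Inc(G)^\top$ and arbitrary $b$ and $w$.
\end{enumerate}
\end{corollary}

Unlike in \cite{CNP}, the hyperedges of size $3$ must belong to the laminar family here.

Our structure theorem holds for every totally $\Delta$-modular matrix.
It refers to \emph{signed frames}, which we define in Section~\ref{sec:frames}.
Informally, a signed frame is a signed graph with few disjoint odd cycles, together with TU systems attached along its edges and triangles.

\begin{theorem}\label{thm:structure}
There is a function $g$ such that every totally $\Delta$-modular matrix has a set $X$ of at most $g(\Delta)$ blocks with the following property.
Delete the columns in these blocks and all rows that meet them.
The remaining matrix is a direct sum of matrices each of which is TU or, after appending eight unit rows and possibly transposing, has a signed frame.
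Moreover, the remaining matrix can be made TU by changing the signs of some entries.
\end{theorem}

We prove Theorem~\ref{thm:structure} in Sections~\ref{sec:structure} through~\ref{sec:packing}.
It separates the obstructions of \cite{CNP} into two kinds.
Odd cycles cannot be destroyed by deleting boundedly many vertices, even in graphs with $\Delta=2$, as the Escher walls show \cite{Reed}.
The other two obstructions can be destroyed by deleting boundedly many blocks.

\begin{corollary}\label{cor:hitting}
Let $G$ be as in Corollary~\ref{cor:laminar}.
Some union of at most $g(\Delta)$ hyperedges and single vertices meets every tree house and every avocado in $G$.
\end{corollary}

Sections~\ref{subsec:related} and~\ref{subsec:ideas} discuss earlier work and the ideas of the proof.
Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:frames} shows how to optimize over a signed frame.
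The proofs of the main results come next, and Section~\ref{sec:future} lists open problems.

\subsection{Connections to earlier algorithms}\label{subsec:related}

Artmann, Weismantel, and Zenklusen \cite{AWZ} prove the conjecture for $\Delta=2$.
It is open for all $\Delta\ge3$; see \cite{FGH}.
The result closest to Theorem~\ref{thm:main} is due to Kober \cite{Kober}, who adds a constant number of arbitrary rows and columns to the matrices of Theorem~\ref{thm:FJWY}.
Aprile et al.\ \cite{Aprile} add a constant number of rows and columns to the transpose of a network matrix.
These results are incomparable with ours.
They need no sparsity assumption, but they bound the number of additional rows.

An unbounded number of long rows changes the nature of the problem.
Matching in graphs is a special case of Theorem~\ref{thm:main} with $k=1$, and so is the stable set problem in graphs.
A single instance may mix the two.
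Much of our proof shows that bounded subdeterminants force one of the two behaviors to prevail in each highly connected non-TU region.

The blocks of a $1$-block-sparse program can model choices among alternatives.
This is the case for independent transversals and job interval selection, two of the applications listed in \cite{CNP}.
Fiorini et al.\ \cite{FGH} study the standard formulations of many graph problems under bounded subdeterminants, with a separate argument for each problem.
Their formulation of colorability and their compact formulation of odd cycle transversal are both $1$-block-sparse.

\subsection{Ideas of the proof}\label{subsec:ideas}

A region of the matrix that is connected to the outside by three two-variable rows can force the three values to be equal, or it can force them to sum to zero.
Joining two regions of opposite types creates a Fano minor, and hence a non-TU submatrix.
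We show that one of the two types disappears after deleting a few blocks.
Seymour's theorem on triples in matroid circuits \cite{Seymour86} then reveals a graph.
This part of the argument takes place modulo $2$, and we recover the signs afterwards.

Several ingredients have precedents.
The use of a tangle that points to the obstructions follows Reed \cite{Reed}.
We enlarge separators one node at a time, as Leaf and Seymour do \cite{LS}.
The attachments are the $2$- and $3$-sums of Seymour's decomposition theorem \cite{Seymour80}, and replacing them by gadgets is also a step in \cite{AWZ}.

\section{Preliminaries}\label{sec:prelim}

We assume that matrices have no zero rows.
The \emph{elements} of $\A$ are its rows and columns, and they form the set $E(\A)$.
The \emph{support graph} is the bipartite graph on $E(\A)$ with an edge for each non-zero entry.

A \emph{block structure} is a partition of the columns with two properties.
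First, each class, together with the rows supported in it, is connected in the support graph.
Second, every other row has exactly two non-zero entries.
These other rows are the \emph{links}.
The blocks of Definition~\ref{def:blocks} form a block structure.
The \emph{block graph} $Q$ is the multigraph whose nodes are the blocks and whose edges are the links.

For a set $Y$ of blocks, $\A[Y]$ consists of the columns in $Y$ and the rows supported in $Y$.
The matrix $\A\langle Y\rangle$ has the same columns and all rows that meet them.
If $Y$ and $Y'$ are disjoint, then the direct sum of $\A[Y]$ and $\A[Y']$ is a submatrix of $\A$, so
\begin{equation}\label{eq:product}
\Delta(\A)\ge\Delta(\A[Y])\cdot\Delta(\A[Y']).
\end{equation}

\paragraph{Binary matroids.}
We follow Oxley \cite{Oxley}.
We view a binary matroid as a family of vectors over $\mathbb F_2$, and contraction as passing to a quotient space.
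The matroid $\M(\A)$ on $E(\A)$ assigns to column $j$ the $j$-th unit vector, and to each row its residue modulo $2$.
Its dual is $\M(\A^\top)$, and submatrices give minors.
For a $\{0,\pm1\}$-matrix, $\M(\A)$ is connected if and only if the support graph is.
It is regular if and only if $\A$ can be made TU by changing signs.

Let $\M$ be a binary matroid on $E$, and let $P\subseteq E$.
We write $\Sigma P$ for the sum of the vectors in $P$.
The \emph{guts} of $P$ is $W(P)\coloneqq\spn(P)\cap\spn(E\setminus P)$.
We obtain $P^+$ from $P$ by adding the non-zero vectors of $W(P)$.
An \emph{ear} of $P$ is a circuit of $\M/(E\setminus P)$, and $P$ is a \emph{bridge} if $\M/(E\setminus P)$ is connected.
The following facts are immediate.
\begin{enumerate}[{\it(G1)}]
\item\label{G1} The sums of the ears of $P$ span $W(P)$.
\item\label{G2} If $P_1,\dots,P_t$ are disjoint and vectors $v_i\in\spn(P_i)$ sum to zero, then $v_i\in W(P_i)$ for all $i$.
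\item\label{G3} In $\M(\A)$, the space $W(P)$ is the direct sum of two spaces.
One is spanned by the restrictions of the rows in $P$ to the columns outside $P$.
The other is spanned by the restrictions of the rows outside $P$ to the columns in $P$.
\end{enumerate}

\begin{lemma}\label{lem:theta}
Let $\M$ be a binary matroid without loops.
\begin{enumerate}[(i)]
\item Suppose that $\M$ is connected, $c$ is an element, and $\Lambda$ is a subspace containing some element.
Then there is an independent set $O\ni c$ such that $O$ is the only non-empty subset of $O$ whose sum lies in $\Lambda$.
\item Suppose that $O\ni c$ has this property for $\Lambda=\spn(C)$, where $C$ is a circuit and $c\notin C$.
Then $C$ splits into non-empty sets $C'$ and $C''$ such that the circuits in $O\cup C$ are $C$, $O\cup C'$, and $O\cup C''$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $c\in\Lambda$, take $O=\{c\}$.
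Otherwise, take a circuit through $c$ and an element of $\Lambda$, and remove that element.
This is an independent set that contains $c$ and has its sum in $\Lambda$.
A minimal such set has the required property.

(ii) The set $O$ is disjoint from $C$.
Its sum is non-zero, so it equals $\Sigma C'=\Sigma C''$ for a unique partition of $C$ into two non-empty sets.
The three listed sets are then the only non-empty subsets of $O\cup C$ with sum zero.
\end{proof}

\begin{lemma}\label{lem:bridge}
Let $P$ be a bridge with $1\le\dim W(P)\le2$.
Every element of $P$ lies in an ear with non-zero sum, and every non-zero vector of $W(P)$ is the sum of an ear.
If $\dim W(P)=2$, then these three ears can be chosen as the pairwise unions of disjoint sets $O_1,O_2,O_3$ whose union contains no further ear.
\end{lemma}
\begin{proof}
We work in $\M'\coloneqq\M/(E\setminus P)$ and may assume $|P|\ge2$.
Let $C$ be an ear with non-zero sum.
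For $c\notin C$, Lemma~\ref{lem:theta} gives two ears through $c$ whose sums add up to $\Sigma C$.
This proves the first statement.

Let $\dim W(P)=2$.
Take a maximal set $J\subseteq P$ such that $\M'|J$ is connected and the sums of the ears in $J$ span a one-dimensional space $\{0,a\}$.
Then $J\ne P$.
Apply Lemma~\ref{lem:theta}(i) in $\M'$ to the span of $J$ and some $c\notin J$, obtaining $O$.
The restriction to $J\cup O$ is connected, and its ears that avoid $c$ lie in $J$.
Hence the sums of its ears through $c$ lie in one coset of $\{0,a\}$.
By maximality, this coset is not $\{0,a\}$.
Now apply Lemma~\ref{lem:theta} in this restriction to $c$ and an ear in $J$ with sum $a$.
\end{proof}

\begin{lemma}\label{lem:plus}
Let $\M$ be regular and $\dim W(P)\le2$.
If every non-zero vector of $W(P)$ is the sum of an ear of $E\setminus P$, then $P^+$ is regular.
\end{lemma}
\begin{proof}
The components of $\M/P$ are bridges with guts inside $W(P)$, and their ears are the ears of $E\setminus P$.
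Suppose that all these guts have dimension at most $1$.
Then ears with different non-zero sums lie in different components.
Choose one ear for each non-zero vector and contract all but one of its elements.
This exhibits $P^+$ as a minor of $\M$.

Otherwise, take $O_1,O_2,O_3$ from Lemma~\ref{lem:bridge} in some component, and contract all but one element of each $O_i$.
We obtain a minor consisting of $P$ and a triad whose pairwise sums are the non-zero vectors of $W(P)$.
A $Y$--$\Delta$ exchange turns it into $P^+$, and this operation preserves regularity \cite[\S11.5]{Oxley}.
\end{proof}

\paragraph{Results from the literature.}
A family of integer linear forms of full rank is \emph{unimodular} if all its bases have determinant $\pm1$.
We use the following standard facts \cite{Oxley,Schrijver}.
\begin{enumerate}[{\it(R1)}]
\item\label{R1} A matroid is regular if and only if it has a unimodular representation.
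Gluing two unimodular representations along a common element or triangle gives a unimodular representation of the generalized parallel connection \cite{Brylawski}.
\item\label{R2} Suppose that two $\{0,\pm1\}$-matrices have the same support, and that in both of them every induced cycle of the support graph gives a singular submatrix.
This holds, for instance, if both are TU.
Then one arises from the other by multiplying rows and columns by $\pm1$ \cite{Camion}.
\item\label{R3} For a unimodular family, consider the lattice of its values at integer points, or the lattice of its integer linear relations.
Every vector of the lattice is a sum of $\{0,\pm1\}$-vectors of the lattice that conform to it in sign.
\end{enumerate}

A $3$-connected matroid is \emph{internally $4$-connected} if every $3$-separation has a side of size $3$.

\begin{theorem}[Seymour \cite{Seymour86}]\label{thm:seymour}
If three elements of an internally $4$-connected binary matroid lie in no common circuit, then they form a cocircuit, or the matroid is graphic and they are edges with a common end.
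\end{theorem}

For tangles we refer to \cite{RS}.
A node set $R$ whose size is at most the order of a tangle is \emph{free} if it does not lie on the small side of a separation of order less than $|R|$.
The free sets are the independent sets of a matroid.
The rank of a set in this matroid is the least order of a separation having it on the small side, or the order of the tangle if there is none \cite[\S12]{RS}.

\begin{theorem}[Marx, Seymour, and Wollan \cite{MSW}]\label{thm:grid}
For every $s$ there is $\theta_s$ with the following property.
If $R$ is a free set of size $s$ for a tangle of order at least $\theta_s$, then the graph has an $s\times s$ grid minor in which each branch set on one side of the grid contains a node of $R$.
\end{theorem}

\section{Signed frames}\label{sec:frames}

\subsection{A formal definition of signed frames}

Let $L(\A)\coloneqq\{(x,\A x):x\in\Z^n\}\subseteq\Z^{E(\A)}$.

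\begin{definition}\label{def:frame}
A \textbf{signed frame} of $\A$ consists of a vertex set $U$ with a root $r$ and a partition of $E(\A)$ into \textbf{parts}.
Each part $P$ comes with a set $T_P\subseteq U$ of two or three vertices, signs $\varepsilon_{P,v}$ for $v\in T_P$, and integer linear forms $\ell_e(p,s)$ for $e\in P$.
Here $p$ is indexed by $T_P$, and $s$ is a vector of further variables.
We require the following.
\begin{enumerate}[{\it(F1)}]
\item\label{F1} The forms of $P$ do not change when a constant is added to all entries of $p$.
Once one entry of $p$ is set to $0$, they have full rank, and together with the differences $p_u-p_v$ they are unimodular.
\item\label{F2} $L(\A)$ consists of the vectors $y$ for which there are $q\in\Z^U$ with $q_r=0$ and integer vectors $s_P$ such that
\[
y_e=\ell_e\big((\varepsilon_{P,v}q_v)_{v\in T_P},\,s_P\big)\qquad\text{for all parts $P$ and all $e\in P$.}
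\]
\item\label{F3} Consider the signed graph on $U\setminus\{r\}$ that has an edge $uv$ of sign $\varepsilon_{P,u}\varepsilon_{P,v}$ for each part $P$ and each pair $u,v\in T_P\setminus\{r\}$.
Call a cycle \emph{odd} if its signs multiply to $-1$.
There are at most $\log_2\Delta(\A)$ vertex-disjoint odd cycles.
\end{enumerate}
\end{definition}

\subsection{Optimizing over a signed frame}

We replace each part by a planar network.
For $f\colon\Z^2\to\mathbb Q$, define
\begin{gather*}
a_1(i,j)\coloneqq f(i+1,j)-f(i,j),\qquad a_2(i,j)\coloneqq f(i,j+1)-f(i,j),\\
\mu(i,j)\coloneqq a_1(i,j+1)-a_1(i,j)=a_2(i+1,j)-a_2(i,j).
\end{gather*}
The \emph{rhombus inequalities} are
\begin{equation}\label{eq:rhombus}
\mu(i,j)\ge0,\qquad a_1(i+1,j)\ge a_1(i,j+1),\qquad a_2(i,j+1)\ge a_2(i+1,j).
\end{equation}
They define the M$^\natural$-convex functions of two variables \cite{Murota}.
Connections between functions of this kind and planar flows are well known; see, e.g., \cite{DKK}.
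We prove the version that we need.

\begin{lemma}\label{lem:gadget}
Let $f$ satisfy \eqref{eq:rhombus} and be the restriction of a convex function on $\mathbb R^2$.
For every $h\ge1$, the values of $f$ on $\{0,\dots,h\}^2$ determine an explicit planar network with $O(h^2)$ arcs of capacity $1$ and terminals $\sigma_1,\sigma_2,\sigma_3$ on the outer face, with the following property.
A flow with integer supplies $d_1,d_2,-d_1-d_2$ at the terminals exists if and only if $d\in\{0,\dots,h\}^2$, and its minimum cost is $f(d)-f(0)$.
\end{lemma}
\begin{proof}
For $0\le i,j<h$, create a \emph{cell} consisting of nodes $(i,j)^-$ and $(i,j)^+$ and two arcs from the first to the second, of costs $0$ and $\mu(i,j)$.
The \emph{vertical line} $i$ consists of an arc from $\sigma_1$ to $(i,0)^-$ of cost $a_1(i,0)$, and of arcs of cost $0$ from $(i,j)^+$ to $(i,j+1)^-$ and from $(i,h-1)^+$ to $\sigma_3$.
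The \emph{horizontal line} $j$ is defined symmetrically, starting at $\sigma_2$ with cost $a_2(0,j)$.
Given $d$, send one unit along each vertical line $i<d_1$ and each horizontal line $j<d_2$, using the arc of cost $0$ in a cell first.
The cost of this flow telescopes to $f(d)-f(0)$.
We show that it is optimal.

Subtracting a linear function from $f$ changes the costs of all flows with supplies $d$ by the same amount.
So we may assume that $d$ minimizes $f$.
By \eqref{eq:rhombus}, $a_1$ and $a_2$ are non-decreasing in both arguments, and $a_1-a_2$ is non-decreasing in $i$ and non-increasing in $j$.
Comparing $f(d)$ with the neighboring values gives the following.
\begin{enumerate}[(a)]
\item If $i<d_1$ and $j\le d_2$, then $a_1(i,j)\le0$.
\item If $i\ge d_1$, then $a_1(i,j)\ge0$ for $j\ge d_2$, and $a_1(i,j)\ge a_2(i,j)$ for $j<d_2$.
\end{enumerate}
The symmetric statements hold for $a_2$.
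Give the terminals potential $0$, and give the two nodes of a cell the potentials
\[
\varphi^-\coloneqq\min\{\max\{a_1,a_2\},0\},\qquad \varphi^+\coloneqq\min\{\max\{a_1,a_2\}+\mu,0\}.
\]
The reduced cost of an arc is its cost plus the potential of its tail minus that of its head.
It suffices to show that it is at most $0$ on used arcs and at least $0$ on unused arcs.

Consider a vertical line $i<d_1$.
Its first arc has reduced cost at most $0$ by (a).
The same holds for the middle arcs because $a_2(i+1,j)\le a_2(i,j+1)$, and for the last arc because $\varphi^+\le0$.
On a vertical line $i\ge d_1$, (b) gives $\varphi^-(i,j)=\min\{a_1(i,j),0\}$ and $\varphi^+(i,j)=\min\{a_1(i,j+1),0\}$, so all reduced costs are at least $0$.
Horizontal lines are symmetric.

In a cell, the arc of cost $0$ has reduced cost at most $0$.
It is unused only if $i\ge d_1$ and $j\ge d_2$, and then $\varphi^-=\varphi^+=0$.
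The arc of cost $\mu$ has reduced cost at least $0$.
It is used only if $i<d_1$ and $j<d_2$.
Then $\max\{a_1,a_2\}+\mu\le0$ by (a), so its reduced cost is $0$.
\end{proof}

\begin{proposition}\label{prop:solve}
Fix $\Delta$, and suppose that $\Delta(\A)\le\Delta$ and a signed frame of $\A$ or $\A^\top$ is given.
Then \eqref{IP}, with additional integer bounds $l_j\le x_j\le u_j$ in $[-\rho,\rho]$, can be solved in time polynomial in the input size and $\rho$.
\end{proposition}
\begin{proof}
Let $\lambda\coloneqq(2\rho+1)\|w\|_1+1$.
Give column $j$ the cost $-w_jx_j+\lambda\operatorname{dist}(x_j,[l_j,u_j])$, and give row $i$ the cost $\lambda\max\{0,(\A x)_i-b_i\}$.
These functions are convex, bounded below, and linear between consecutive integers.
If the program is feasible, then the integer minimizers of the total cost are its optimal solutions.

If the frame belongs to $\A$, we must therefore minimize a function $\sum_ec_e(y_e)$ over $y\in L(\A)$.
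If it belongs to $\A^\top$, we must minimize such a function over the integer vectors orthogonal to $L(\A^\top)$, because these are the vectors $(-x,\A x)$.
We call the two cases \emph{primal} and \emph{dual}.

For a part with $T_P=\{u,v,v'\}$, let $f_P(d_1,d_2)$ be the minimum of $\sum_{e\in P}c_e(y_e)$ over integer $y$ subject to
\begin{align*}
&y_e=\ell_e(p,s)\text{ for all }e\in P,\quad p_u-p_v=d_1,\quad p_v-p_{v'}=d_2 &&\text{(primal)},\\
&\textstyle\sum_{e\in P}y_e\ell_e=d_1p_u+d_2p_v-(d_1+d_2)p_{v'}\quad\text{as linear forms} &&\text{(dual)}.
\end{align*}
The forms $\ell_e$ together with $p_u,p_v,p_{v'}$ are unimodular, as \ref{R1} shows when we glue a $K_4$ onto the triangle of differences.
Hence \ref{R3} applies in both cases to the lattice of vectors $(y,d_1,d_2,d_1+d_2)$.
This lattice projects onto all of $\Z^2$.
So $f_P$ is finite, and it is the restriction to $\Z^2$ of the value function of a linear program.

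Take optimal vectors for $d$ and $d+(1,1)$, and decompose their difference by \ref{R3}.
Some summand has $(d_1,d_2)=(1,0)$.
Adding it to the first vector and subtracting it from the second does not increase the total cost, by convexity.
This is the first inequality in \eqref{eq:rhombus}.
For the difference $(2,-1)$, some summand has $(d_1,d_2)=(1,-1)$, which gives the second inequality.
The third is symmetric.

By unimodularity, $d_1$ and $d_2$ are combinations of the $y_e$ with coefficients in $\{0,\pm1\}$.
So every feasible solution has $|d_i|\le R\coloneqq|E(\A)|\,n\Delta\rho$.
Replace $P$ by the network of Lemma~\ref{lem:gadget} for the function $f_P(d_1-R,d_2-R)$ and $h=2R$.
If $|T_P|=2$, then $f_P$ is a convex function of one variable, and we use $2R$ parallel arcs instead.

In the dual case, let $d_{P,v}$ be the coefficient of $p_v$ in the displayed identity.
By \ref{F2}, the remaining constraints are $\sum_P\varepsilon_{P,v}d_{P,v}=0$ for $v\ne r$.
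Thus each arc variable occurs in at most two equations, with coefficients $\pm1$.
This is a bidirected flow problem, which can be solved in polynomial time \cite{EJ}.

In the primal case, join the terminals of each network to a new node in its outer face.
By planar duality, integer flows are differences of integer potentials on the faces.
Up to constants, the faces at the new node carry the potentials $\varepsilon_{P,v}q_v$ for $v\in T_P$.
We obtain an integer program with a linear objective whose rows have at most two non-zero entries, each $\pm1$.
In its signed graph, every cycle inside one network is even.
A path through one network between two vertices of $T_P$ has the sign of the corresponding edge in \ref{F3}.
So there are at most $\log_2\Delta$ disjoint odd cycles, and the constraint matrix is totally $\Delta$-modular \cite{GKS,Zaslavsky}.
Theorem~\ref{thm:FJWY} applies.
\end{proof}

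\section{A proof of Theorem~\ref{thm:structure}}\label{sec:structure}

We give the proof here and defer three lemmas to Sections~\ref{sec:tripod}, \ref{sec:frameproof}, and~\ref{sec:packing}.
We use induction on $\Delta$, with $g(1)=0$.
Let $\Delta\ge2$, and let $V$ be the set of blocks.
Let $\theta=\theta(\Delta)$ be large.
All separators below have size bounded by a function of $\Delta$ that does not involve $\theta$, and we choose $\theta$ to exceed this bound.

Suppose that, for some $S\subseteq V$ with $|S|<\theta$, every component $Y$ of $Q-S$ has $\Delta(\A[Y])<\Delta$.
By \eqref{eq:product}, at most $\log_2\Delta$ of these components are not TU.
Applying induction to them proves the theorem with $g(\Delta)\coloneqq\theta+\lfloor\log_2\Delta\rfloor\, g(\Delta-1)$.
Thus we may assume that each such $S$ leaves a component $\beta(S)$ with $\Delta(\A[\beta(S)])=\Delta$.
By \eqref{eq:product},
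\begin{equation}\label{eq:haven}
\text{for $|S|<\theta$, the matrix $\A[\beta(S)]$ is not TU, and $\A[V\setminus\beta(S)]$ is TU.}
\end{equation}
It follows that $\beta(S')\subseteq\beta(S)$ for $S\subseteq S'$.
Every row meets at most two blocks, so all entries of $\A$ lie in $\{0,\pm1\}$.

\subsection{Pods}

\begin{definition}\label{def:pod}
Let $Y$ be a connected set of blocks, and let $e_1,\dots,e_t$ be links with exactly one end in $Y$.
Let $u_i$ be the column of $e_i$ in $Y$, and call the other block of $e_i$ its \emph{outer end}.
Then $(Y;e_1,\dots,e_t)$ is
\begin{itemize}
\item a \textbf{sum tripod} if $t=3$ and some contraction of $\M(\A[Y])$ turns $u_1,u_2,u_3$ into three distinct non-zero vectors with sum zero;
\item a \textbf{copy tripod} if $t=3$ and some contraction turns them into the same non-zero vector;
\item a \textbf{bipod} if $t=2$ and adding the vector $u_1+u_2$ to $\M(\A[Y])$ gives a non-regular matroid.
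\end{itemize}
In each case we speak of a \textbf{pod} with \textbf{body} $Y$.
\end{definition}

Three elements of a common circuit satisfy the first contraction condition.
Three elements satisfy the second if and only if they lie in a common cocircuit.

\begin{observation}\label{obs:close}
Let $J$ consist of the body of a bipod and a path outside it that joins its outer ends.
Alternatively, let $J$ consist of disjoint bodies of a sum tripod and a copy tripod, and of three disjoint paths outside them that match the outer ends of one to those of the other.
Then $\A[J]$ is not TU.
\end{observation}
\begin{proof}
The matroid of a block is connected.
So in each block of a path, the two columns used by the path can be made equal and non-zero by contraction.
Contracting all but one of the links then leaves a single vector $u+u'$, where $u$ and $u'$ are the columns at the two ends.
The bodies are not affected.
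This settles the first case.
In the second case we obtain a triangle $u_1,u_2,u_3$, a vector $u$ outside its span, and the vectors $u_i+u$.
They form the Fano matroid, which is not regular.
\end{proof}

We look for pods in the following setting.

\begin{definition}\label{def:system}
A \textbf{terminal system} is a $\{0,\pm1\}$-matrix $\A'$ whose block graph $Q'$ is connected, together with eight of its rows $z_1,\dots,z_8$, the \textbf{terminals}.
Each $z_j$ is a unit row, supported in a block $h_j$.
We require that, for every set $S$ of at most eight blocks, some component $\beta'(S)$ of $Q'-S$ satisfies the following.
\begin{enumerate}[{\it(T1)}]
\item\label{T1} $\A'[\beta'(S)]$ is not TU, and $\A'[V(Q')\setminus\beta'(S)]$ is TU.
\item\label{T2} At most $|S|$ indices $j$ have $h_j\notin\beta'(S)$.
\end{enumerate}
Let $Q^+$ arise from $Q'$ by regarding each $z_j$ as a link from $h_j$ to a new node $\zeta_j$, and let $Z\coloneqq\{\zeta_1,\dots,\zeta_8\}$.
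A pod in $Q^+$ with body $Y\subseteq V(Q')$ is \textbf{local} if $Y\cap\beta'(S)=\emptyset$ for some $S$ with $|S|\le7$, and its outer ends are joined to $Z$ by disjoint paths in $Q^+-Y$.
These paths are its \textbf{legs}.
\end{definition}

By \ref{T2}, the blocks $h_j$ are distinct.

\begin{lemma}\label{lem:tripod}
If three terminals of a terminal system lie in a common circuit (respectively, cocircuit) of $\M(\A')$, then there is a local sum tripod (respectively, copy tripod).
\end{lemma}

\begin{lemma}\label{lem:frame}
Let $\A'$ be a terminal system without a local bipod, and let $\D$ be $\A'$ or its transpose.
If no circuit of $\M(\D)$ contains three terminals, then $\M(\D)$ is regular and $\D$ has a signed frame.
The frame can be computed from $\A'$ and the terminals in polynomial time.
\end{lemma}

\subsection{Collecting pods}

For $K\subseteq V$, let $\partial K$ be the set of nodes of $K$ with a neighbor outside $K$.
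Call $K$ \emph{small} if $\A[K]$ is TU.
By \eqref{eq:haven}, a set with $|\partial K|<\theta$ is small if and only if it avoids $\beta(\partial K)$.
Among the small supersets of a small set $K$ with a boundary of least size, we call a maximal one a \emph{closure} of $K$.
A small set is \emph{closed} if it is its own closure.
For a closed set, $V\setminus K=\beta(\partial K)$.

We say that $K$ \emph{holds} a family of pods if their bodies lie in $K$ and, for each of their links, there is a connected subset of $K$ that contains the outer end and meets $\partial K$.
These subsets are the \emph{arms}.
All bodies and arms must be pairwise disjoint.

\begin{lemma}\label{lem:packing}
There are $N$ and $\theta'$, depending only on $\Delta$, such that no closed set $K$ with $|\partial K|+\theta'<\theta$ holds $N$ bipods, or holds $N$ sum tripods together with $N$ copy tripods.
\end{lemma}

We use Menger's theorem in the following form:
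\begin{equation}\label{eq:menger}
\text{if $K\subseteq K^*$, then there are $\min_{K\subseteq K'\subseteq K^*}|\partial K'|$ disjoint paths in $K^*$ from $K$ to $\partial K^*$.}
\end{equation}
Indeed, a separator contains the boundary of the set that consists of the separator and everything reachable from $K$ without meeting it.
We always take paths that meet $K$ only in their first node, which then lies in $\partial K$.

\begin{claim}\label{claim:grow}
Let $K$ be closed, and let a family of disjoint connected subsets of $K$ be given, each meeting $\partial K$.
We can pass to a closed superset whose boundary is larger by one, and extend the sets disjointly outside $K$ so that none loses boundary nodes.
Moreover, we can either give a prescribed set one more boundary node or create a new set.
\end{claim}
\begin{cpf}
Take $h\notin K$, and let $K^*$ be a closure of the small set $K\cup\{h\}$.
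As $K$ is closed, $|\partial K^*|=|\partial K|+1$.
By \eqref{eq:menger}, there are disjoint paths to $\partial K^*$ from all nodes of $\partial K\cup\{h\}$.
Extend each set along the paths that start in it.
The path from $h$ can serve as a new set.
If we choose $h$ adjacent to the prescribed set, we can add the path to that set instead.
\end{cpf}

Start with a closure $K$ of the empty set, and perform $4N$ rounds.
Each round either proves the theorem or adds a pod to the family held by $K$.

At the start of a round, use Claim~\ref{claim:grow} to create eight new sets $F_1,\dots,F_8$, and to give these sets and all arms at least $11$ boundary nodes each.
Let $Q'\coloneqq Q-K$ and $\beta'(S)\coloneqq\beta(\partial K\cup S)$.
Orienting each separation of $Q'$ of order less than $8$ towards $\beta'$ of its separator gives a tangle.
Indeed, three small sides all avoid $\beta'$ of the union of the three separators.

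If $|S|<8$, then each $F_j$ has a neighbor in $\beta'(S)$.
Otherwise $V\setminus\beta'(S)$ would be a small superset of $K$ with boundary inside $(\partial K\setminus F_j)\cup S$, which is smaller than $\partial K$.
Hence the neighbors of $F_j$ in $Q'$ have rank $8$ in the matroid of free sets.
So we can greedily choose links from $F_j$ to nodes $h_j$ of $Q'$ such that $\{h_1,\dots,h_8\}$ is a free set of size $8$.
Append these links to $\A[V\setminus K]$ as unit rows.
The resulting matrix $\A'$ is a terminal system.

Let $\D\coloneqq\A'$ in odd rounds, and let $\D$ be its transpose in even rounds.
If Lemma~\ref{lem:frame} applies to $\D$, then $X\coloneqq\partial K$ proves the theorem, because all components of $Q-X$ other than $Q'$ are TU.
Otherwise, Lemma~\ref{lem:tripod} shows that there is a local pod.
It is a bipod or a sum tripod in odd rounds, and a bipod or a copy tripod in even rounds.
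It is also a pod of $\A$, because terminals are parallel to columns.

\begin{claim}
Some closed set $K^*$ with $|\partial K^*|\le|\partial K|+10$ holds the old pods together with the new one.
\end{claim}
\begin{cpf}
Consider the small subsets of $V(Q')$ that contain the new body and those of its outer ends that lie in $Q'$.
Let $I$ be one whose boundary $\partial'I$ in $Q'$ has least size.
As the pod is local, $|\partial'I|\le7+3$.
The set $K\cup I$ avoids $\beta'(\partial'I)$, so it is small.
Let $K^*$ be a closure of it.

Applying \eqref{eq:menger} in $Q'$ gives disjoint paths in $Q'$ from all nodes of $\partial'I$ to $\partial K^*$.
Applying it in $Q$ shows that there are $|\partial K^*|\ge|\partial K|$ disjoint paths from $K\cup I$ to $\partial K^*$.
Augmenting paths preserve first nodes.
So some family of that size has every node of $\partial'I$ as a first node.
It has all but at most $10$ nodes of $\partial K$ as first nodes.
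In particular, every old arm and every $F_j$ extends to $\partial K^*$.

Follow each leg of the new pod from its outer end until it first meets $\partial'I\cup Z$.
Up to that point it stays in $I$.
If it meets $\partial'I$, continue along the path that starts there.
If it meets $\zeta_j$, continue into the extension of $F_j$.
This gives the new arms.
\end{cpf}

Throughout, $|\partial K|$ is bounded in terms of $N$.
If all $4N$ rounds add a pod, then $K$ holds $N$ bipods, or $N$ tripods of each type.
This contradicts Lemma~\ref{lem:packing} and completes the proof of Theorem~\ref{thm:structure}.
For later use, note that the induction shows slightly more:
\begin{equation}\label{eq:extra}
\begin{array}{l}
\text{for each component $Y$ of $Q-X$, either $\A[Y]$ is TU, or Lemma~\ref{lem:frame}}\\
\text{applies to $\A[Y]$ with eight suitable unit rows appended.}
\end{array}
\end{equation}

\section{A proof of Lemma~\ref{lem:tripod}}\label{sec:tripod}

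We first show that two additional columns allow us to dispense with a link.

\begin{lemma}\label{lem:five}
Let $\A$ be a $\{0,\pm1\}$-matrix with a block structure whose block graph is connected.
Let $u_1,\dots,u_5$ be columns in five distinct blocks, three of which lie in a common circuit (respectively, cocircuit) of $\M(\A)$.
Then, for some link $e$, three of them lie in a common circuit (respectively, cocircuit) of $\M(\A)\setminus e$.
\end{lemma}
\begin{proof}
We begin with circuits.
Call the five columns \emph{marked}, and assume that every circuit with three marked columns contains all links.
Let $C$ be a circuit with as many marked columns as possible.

Both columns of every link $e=u+v$ lie in $\spn(C)$, as otherwise $(C\setminus\{e\})\cup\{u,v\}$ would be a circuit.
Suppose that a marked column $c$, in block $h$, is not in $C$.
Some link meets $h$, so $\spn(C)$ contains a column of $h$.
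Apply Lemma~\ref{lem:theta}(i) in the connected matroid $\M(\A[\{h\}])$ to $c$ and the vectors of $\spn(C)$ supported in $h$.
Part (ii) then gives circuits $O\cup C'$ and $O\cup C''$.
We may assume that $C'$ contains two marked columns.
Then $O\cup C'$ contains three, so it contains all links.
The set $C''$ is therefore independent and free of links, and its sum is supported in $h$.
So all its elements are supported in $h$, and none of them is marked.
Hence $O\cup C'$ has more marked columns than $C$, a contradiction.

Thus $C$ contains all five marked columns.
Take a link $e=u+v$.
As $u\in\spn(C)$, the independent set $C\setminus\{e\}$ splits into two sets with sums $u$ and $v$.
One of them contains three marked columns.
Together with $u$ or $v$, it forms a circuit that avoids $e$, a contradiction.

We now treat cocircuits, working modulo $2$.
Form $\widetilde\A$ by replacing each link $e=u+v$ with a new column $w_e$ and two rows $u+w_e$ and $w_e+v$, and by appending a unit row for each marked column.
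For each block, group together the rows of $\widetilde\A$ that meet it.
This is a block structure of $\widetilde\A^\top$ with the same block graph, and its links are the $w_e$.

Contracting a link has the same effect on the old columns as contracting its two halves.
So three of the five unit rows lie in a cocircuit of $\M(\widetilde\A)$, that is, in a circuit of $\M(\widetilde\A^\top)$.
By the first case, three of them lie in such a cocircuit that avoids some $w_e$.
Contracting its complement makes three marked columns equal and non-zero.
For a link $u+v$ with new column $w$, contracting a subset of $\{w,u+w,w+v\}$ acts on the old columns like contracting a subset of $\{u,v,u+v\}$.
If $w$ is contracted, then $u+v$ is not needed.
So the same effect is achieved by a contraction of $\M(\A)\setminus e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tripod}]
We treat circuits; the proof for cocircuits is identical.
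Consider tuples $(Y,F,e_1,e_2,e_3)$ with the following properties.
\begin{itemize}
\item $(Y,F)$ is a connected subgraph of $Q'$.
\item The $e_i$ are links of $Q^+$ that leave $Y$, and their outer ends are joined to $Z$ by disjoint paths in $Q^+-Y$.
\item Their columns $u_1,u_2,u_3$ in $Y$ lie in distinct blocks.
They also lie in a common circuit of the matroid obtained from $\M(\A'[Y])$ by deleting the links outside $F$.
\end{itemize}
Terminals are parallel to their columns, so $Q'$ and the three given terminals form such a tuple.
Choose one with $|F|$ minimum.
It gives a tripod of the required type.

Suppose that $Q^+$ has eight disjoint paths from $Y$ to $Z$.
We may assume that they meet $Y$ only in their first nodes.
At least five of them start in blocks that contain none of $u_1,u_2,u_3$.
Orient each edge of $Q^+$ both ways, and delete the arcs that end in $Y$.
The node sets that can be joined to $Z$ by disjoint directed paths are the independent sets of a matroid.
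So two of the five blocks can be added to the three outer ends.
This yields links $e_4$ and $e_5$ leaving $Y$ such that all five outer ends are joined to $Z$ by disjoint paths in $Q^+-Y$.

By Lemma~\ref{lem:five}, three of the five columns still lie in a common circuit after some $e\in F$ is deleted.
This circuit lies in one component of $(Y,F\setminus\{e\})$, which contradicts the choice of $F$.

Hence some set $S$ of at most seven nodes separates $Y$ from $Z$.
Replacing $\zeta_j$ by $h_j$, we may assume $S\subseteq V(Q')$.
By \ref{T2}, $\beta'(S)$ contains some $h_j$.
So it contains no node of $Y$, and the tripod is local.
\end{proof}

\section{A proof of Lemma~\ref{lem:frame}}\label{sec:frameproof}

Let $\M\coloneqq\M(\D)$, $E\coloneqq E(\D)$, and $V'\coloneqq V(Q')$.
Let $B$ be the support graph of $\A'$, and let $B\langle Y\rangle$ be that of $\A'\langle Y\rangle$.
Blocks and links always refer to $\A'$.
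We say \emph{$\D$-row} and \emph{$\D$-column} when we mean the rows and columns of $\D$.

\subsection{Finding the graph}

The terminals are independent in $\M$.
Obtain $\M^+$ from $\M$ by adding all vectors $z_i+z_j$ with $i\ne j$.
Together with the terminals, they form a copy of the graphic matroid of $K_9$, which we call the \emph{clique}.
The terminals are the edges at one of its vertices.

A partition of the elements of $\M^+$ is \emph{admissible} if each part is a bridge with guts of dimension at most $2$, and each clique element is a part by itself.
The partition into singletons is admissible.
As $\M^+$ is connected, all guts are non-zero.
A part inside $E$ has the same guts and ears in $\M$ as in $\M^+$.
Given an admissible partition, let $\N$ be the simple binary matroid formed by the non-zero vectors in the guts of all parts.

\begin{claim}\label{claim:merge}
In polynomial time we can find an admissible partition for which $\N$ is internally $4$-connected.
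\end{claim}
\begin{cpf}
Suppose that $\N$ is not internally $4$-connected.
A separation $(N_1,N_2)$ that shows this can be found by matroid intersection.
The space $\spn(N_1)\cap\spn(N_2)$ has dimension $j\le2$, and both sides have at least $2^j$ elements.
As $\N$ is simple and binary, neither side spans $\N$.
One side of every partition of the clique spans the clique, so we may assume that $N_2$ spans it.

The guts of each part has at most three non-zero vectors, so it lies in $\spn(N_1)$ or in $\spn(N_2)$.
Let $E_2$ be the union of the parts whose guts lies in $\spn(N_2)$, and let $E_1$ be the union of the others.
Then $E_1$ is non-empty and avoids the clique.
By \ref{G2}, $W(E_1)\subseteq\spn(N_1)\cap\spn(N_2)$.

Each part in $E_1$ is a bridge, so it lies in one component of $\M^+/E_2$.
Every such component is a bridge with guts inside $W(E_1)$.
It is not a single part, since that part would belong to $E_2$.
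So we can merge the parts in a component and obtain an admissible partition with fewer parts.
\end{cpf}

Fix such a partition.

\begin{claim}
$\N$ is the matroid of a connected graph $H$ in which the terminals share a vertex $r$.
\end{claim}
\begin{cpf}
First, no circuit of $\M^+$ contains three terminals.
Suppose that one does.
Split its elements outside the clique into circuits of $\M/\{z_1,\dots,z_8\}$.
Each of these sets has a non-zero sum, and it forms a circuit of $\M$ with the terminals that occur in this sum.
By assumption, at most two terminals occur, so the sum is an edge of the clique.
Replacing each set by its sum gives a cycle of $K_9$ with three edges at one vertex, which is impossible.

Next, suppose that some circuit $C$ of $\N$ contains three terminals, and choose $C$ of least size.
Assign each element of $C$ to a part whose guts contains it, and assign clique elements to their own parts.
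No part receives two elements, since these could be replaced by their sum.
By Lemma~\ref{lem:bridge}, we can replace each element of $C$ by an ear of its part with that sum.
By \ref{G2}, the result is a circuit of $\M^+$, a contradiction.

A cocircuit of $\N$ that meets the clique contains a cut of $K_9$, so it has more than three elements.
By Theorem~\ref{thm:seymour}, $\N$ is graphic.
The clique is a subgraph $K_9$ in which the terminals form a star.
\end{cpf}

From now on we consider only the parts inside $E$.
For a part $P$, let $T_P$ be the vertex set of the edge or triangle $W(P)\setminus\{0\}$ of $H$.

\subsection{The parts are regular}

\begin{claim}\label{claim:SP}
For each part $P$, there is a set $S_P$ of at most four blocks such that $P$ is disjoint from $B\langle\beta'(S_P)\rangle$.
Thus all edges of $B$ at $P$ lie in $B\langle V'\setminus\beta'(S_P)\rangle$.
\end{claim}
\begin{cpf}
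The edges of $B$ between $P$ and $E\setminus P$ form two submatrices of $\A'$, whose ranks modulo $2$ sum to at most $2$ by \ref{G3}.
Each row of $\A'$ meets at most two blocks.
So the columns of $\A'$ that are incident with these edges lie in a set $S_P$ of at most four blocks.
The connected graph $B\langle\beta'(S_P)\rangle$ contains none of these edges, so it lies inside $P$ or outside $P$.
It contains at least four terminals by \ref{T2}, whereas $P$ contains at most one.
\end{cpf}

\begin{claim}\label{claim:regular}
For each part $P$, the matroid $P^+$ is regular.
\end{claim}
\begin{cpf}
Let $Y\coloneqq V'\setminus\beta'(S_P)$, and let $\M_Y$ be the matroid of the submatrix of $\D$ on the nodes of $B\langle Y\rangle$.
It is regular by \ref{T1}.
By \ref{G3}, $P^+$ is the same in $\M_Y$ as in $\M$.
By Lemmas~\ref{lem:bridge} and~\ref{lem:plus}, we may assume that $\dim W(P)=2$ and that each component of $\M_Y/P$ has guts of dimension at most $1$.
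Call a row of $\A'\langle Y\rangle$ an \emph{exit} if it is a terminal or a link that leaves $Y$.
The set $P$ contains no exit.

Suppose that the guts of all components with an exit lie in a common one-dimensional space.
Let $P'$ be the union of $P$ and the components without an exit.
In $\M_Y$, we have $\dim W(P')\le1$ and $W(P'\setminus P)\subseteq\spn(P)$.
As $P'$ contains no exit, \ref{G3} shows that the same holds in $\M^+$.
So $P'\setminus P$ is a union of components of $\M^+/P$, and $P'$ is a union of parts.
The vectors in the guts of these parts then form one side of a $1$- or $2$-separation of $\N$, a contradiction.

So there are exits $e_1$ and $e_2$ in components with different non-zero guts.
By Lemma~\ref{lem:bridge}, they lie in ears $O_1$ and $O_2$ of these components with different non-zero sums.
Add the vector $e_1+e_2$ to $\M_Y$.
It forms an ear together with $(O_1\cup O_2)\setminus\{e_1,e_2\}$, and the sum of this ear is the third non-zero vector of $W(P)$.
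By Lemma~\ref{lem:plus}, it suffices to show that this extension of $\M_Y$ is regular.

Let $u_i$ be the column of $e_i$ in $Y$.
Suppose that $\M(\A'[Y])$ stays regular when $u_1+u_2$ is added.
If $\D=\A'$, we are done, because $e_i$ is parallel to $u_i$.
Otherwise, the dual of the extension is obtained by giving $\A'\langle Y\rangle$ a new column $w$ with ones in rows $e_1$ and $e_2$.
The vectors $w$, $u_1+w$, and $u_2+w$ attach a $K_4$ to the triangle $u_1,u_2,u_1+u_2$, or a triangle to $u_1$ if $u_1=u_2$.
This is regular by \ref{R1}.

In the remaining case, $u_1$ and $u_2$ lie in one component of $Q'[Y]$, and this component forms a bipod with $e_1$ and $e_2$.
The bipod is not local, so a single node $h$ meets all paths in $Q^+-Y$ from its outer ends to $Z$.
As $\beta'(S_P)$ is connected and contains at least four of the $h_j$, both outer ends and $h$ lie in $\beta'(S_P)$.
The set $\beta'(S_P\cup\{h\})$ contains some $h_j$, so it contains neither outer end.
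Hence the outer ends are joined, via $h$, inside $\beta'(S_P)\setminus\beta'(S_P\cup\{h\})$.
By Observation~\ref{obs:close}, this contradicts \ref{T1}.
\end{cpf}

For each part, choose a unimodular representation of $P^+$ by forms $\ell_e(p,s)$ in which the edges on $T_P$ are the differences $p_u-p_v$.
Then \ref{F1} holds.
By \ref{G2}, the vectors of $\M$ and $\N$ together form the generalized parallel connection of $\N$ with all the $P^+$.
So by \ref{R1}, the forms $\ell_e(q|_{T_P},s_P)$ with $q_r=0$ are a unimodular representation of $\M$.
In particular, $\M$ is regular.

Expressing these forms in the basis of $\D$-columns gives a TU matrix $\D'$ with the same support as $\D$.
It satisfies \ref{F2} with all signs equal to $+1$.
It remains to pass from $\D'$ to $\D$.

\subsection{Recovering the signs}

Let $Y_P$ be the set of blocks that contain a column of $\A'$ which lies in $P$ or is adjacent to $P$ in $B$.
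This set is connected in $Q'$.
Otherwise $P$ would split into non-empty sets $P'$ and $P''$ at distance at least $3$ in $B$.
Then \ref{G3} would give $W(P')\subseteq\spn(E\setminus P)$, and $P$ would not be a bridge.

By Claim~\ref{claim:SP}, $Y_P$ avoids $\beta'(S_P)$.
Let $\widehat Y_P$ be the complement of the component of $Q'-Y_P$ that contains $\beta'(S_P)$.
We call $B_P\coloneqq B\langle\widehat Y_P\rangle$ the \emph{patch} of $P$.
It is connected and contains all edges at $P$.

For any two parts, $\widehat Y_P\cup\widehat Y_{P'}$ avoids $\beta'(S_P\cup S_{P'})$.
So the two patches lie in a common TU submatrix by \ref{T1}.
By \ref{R2}, there are signs $\gamma_P$ on the nodes of $B_P$ such that $\D_{ij}=\gamma_P(i)\gamma_P(j)\D'_{ij}$ on its edges.
Such signs are unique on a connected graph up to a global sign.
Therefore,
\begin{equation}\label{eq:compatible}
\text{$\gamma_P$ and $\gamma_{P'}$ agree on their common nodes up to one global sign.}
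\end{equation}

Say that $y\in L(\D')$ \emph{lives in} $B_P$ if $B_P$ contains all edges at the $\D$-columns where $y$ is non-zero.
In that case $y$ is supported in $B_P$, and the entrywise product $\gamma_Py$ lies in $L(\D)$.

\begin{claim}\label{claim:lives}
Let $v\ne r$ be a vertex of $H$, and let $q$ be the unit vector of $v$.
We can choose integer vectors $s_P$, with $s_P=0$ whenever $v\notin T_P$, such that the resulting vector $y^v\in L(\D')$ lives in the patch of some part $P_v$.
\end{claim}
\begin{cpf}
Let $P^\circ$ be the set of $\D$-columns in $P$, and let $W^\circ(P)\coloneqq W(P)\cap\spn(P^\circ)$.
These spaces have disjoint supports, and by \ref{G3} their sum contains every guts.
Choose a basis of each $W^\circ(P)$, and call its vectors the \emph{tree edges of $P$}.
Together, the tree edges form a spanning tree $\tau$ of $H$.
The path in $\tau$ between the ends of an edge $f$ uses a tree edge of $P$ if and only if the vector $f$ is non-zero on $P^\circ$.

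Suppose that $v\in T_P$ but $P$ has no tree edge at $v$.
Extend the tree edges of $P$ to a basis of $W(P)$, and then by elements of $P^\circ$ to a basis of $P^+$.
Choose $s_P$ so that the forms of these elements of $P^\circ$ vanish.
This choice is integral by \ref{F1}.
These elements and the tree edges of $P$ span $P^\circ$, so $y^v$ vanishes on $P^\circ$.
For all other parts take $s_P=0$.
Then $y^v$ can be non-zero on $P^\circ$ only if $P$ has a tree edge at $v$.

Let $t$ be the first edge on the path in $\tau$ from $v$ to $r$, and let $P_v$ be the part that has $t$ as a tree edge.
Delete $P_v^\circ$ and its neighbors from $B$.
The connected support graph of $\A'[V'\setminus\widehat Y_{P_v}]$ survives.
Let $\Gamma$ be the component that contains it.
Then $\Gamma$ contains a terminal.

Every $\D$-column outside $\Gamma$ has all its edges in $B_{P_v}$.
This is clear if $\D=\A'$.
Otherwise, it holds because every row of $\A'$ that meets $V'\setminus\widehat Y_{P_v}$ survives the deletion.
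Also, $\Gamma$ avoids $P_v$, since a $\D$-row of $P_v$ in $\Gamma$ would be a loop of $\M/(E\setminus P_v)$.
It now suffices to show that no part meeting $\Gamma$ has a tree edge at $v$.

For a part $P\ne P_v$, consider the edges on $T_P$ whose path in $\tau$ avoids $t$.
They include the tree edges of $P$.
If there are any, they form an edge or a triangle, so they lie on one side of $\tau-t$.
Call $P$ \emph{near} if there are such edges and they lie on the side of $r$.

A terminal in $\Gamma$ is an edge at $r$ that vanishes on $P_v^\circ$, so its part is near.
Now let an edge of $\Gamma$ join a $\D$-row in $P$ to a $\D$-column in $P'\ne P$.
The restriction of this row to the $\D$-columns outside $P$ lies in $W(P)$.
It vanishes on $P_v^\circ$ but not on $P'^{\,\circ}$.
So its path in $\tau$ avoids $t$ and uses a tree edge of $P'$.
Hence $P$ is near if and only if $P'$ is.
As $\Gamma$ is connected, all parts that meet it are near.
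Since $v$ is not on the side of $r$, none of them has a tree edge at $v$.
\end{cpf}

For $v\in T_P\setminus\{r\}$, use \eqref{eq:compatible} to choose $\varepsilon_{P,v}$ with $\gamma_{P_v}=\varepsilon_{P,v}\gamma_P$ on common nodes.
Set $\varepsilon_{P,r}\coloneqq1$.
Let $y^P(s_P)\in L(\D')$ have the entries $\ell_e(0,s_P)$ on $P$ and vanish elsewhere.
It lives in $B_P$.
For integer $q$ and $s$, the vector
\[
\sum_{v\ne r}q_v\,\gamma_{P_v}y^v+\sum_P\gamma_P\,y^P(s_P)
\]
therefore lies in $L(\D)$.
After shifting each $s_P$ by an integer linear function of $q$, its entry at $e\in P$ is
\begin{equation}\label{eq:param}
\gamma_P(e)\,\ell_e\big((\varepsilon_{P,v}q_v)_{v\in T_P},\,s_P\big).
\end{equation}

Modulo $2$, \eqref{eq:param} is the parametrization of $L(\D')$.
So it has full rank, and every $y\in L(\D)$ has the form \eqref{eq:param} for rational $q$ and $s$.
By \ref{F1}, each $s_P$ and each difference $\varepsilon_{P,u}q_u-\varepsilon_{P,v}q_v$ is then integral.
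Following $\tau$ from $r$ shows that $q$ is integral.
Thus \ref{F1} and \ref{F2} hold for $\D$ with the forms $\gamma_P(e)\ell_e$.

To prove \ref{F3}, take $t$ disjoint odd cycles.
Two edges of one triangle $T_P$ can be replaced by the third.
So we may assume that each part contributes at most one edge to these cycles.
For each such edge $uv$, choose an ear of its part with that sum, and let $I$ be the union of these ears.
Up to scaling, $p_u-p_v$ is the only combination of the forms of the ear that does not depend on $s$.
The forms $\varepsilon_{P,u}q_u-\varepsilon_{P,v}q_v$ on disjoint odd cycles are linearly independent.
So the elements of $I$, viewed as unit vectors and rows of $\D$, are linearly independent over $\mathbb Q$.
Modulo $2$, each cycle gives a dependency among them, and these $t$ dependencies have disjoint supports.
Hence some non-zero subdeterminant of $\D$ is divisible by $2^t$, which proves \ref{F3}.

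Finally, the construction runs in polynomial time.
Besides Claim~\ref{claim:merge} and linear algebra, it only needs to realize a graphic matroid and to sign regular matroids; see \cite[Chapter~20]{Schrijver} and \cite{Camion}.
This completes the proof of Lemma~\ref{lem:frame}.

\section{A proof of Lemma~\ref{lem:packing}}\label{sec:packing}

Let $t\coloneqq\lfloor\log_2\Delta\rfloor+1$, $p\coloneqq100t$, and $N\coloneqq5p^3$.
Let $\theta_0$ be at least $6N$ and at least the values $\theta_{2N}$ and $\theta_{6N}$ from Theorem~\ref{thm:grid}, and let $\theta'\coloneqq3\theta_0$.
Suppose that $K$ holds $N$ bipods, or $N$ tripods of each type.
We find $t$ disjoint sets as in Observation~\ref{obs:close}, which contradicts \eqref{eq:product}.

Choose a node of $\partial K$ in each arm, and call it the \emph{root} of the arm.
Let $R$ be the set of roots.
In $Q-(K\setminus R)$, orient each separation of order less than $\theta_0$, with separator $S$, towards $\beta(\partial K\cup S)$.
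This is a tangle.
The set $R$ is free, because otherwise the union of $K$ with a small side would have its boundary inside $(\partial K\setminus R)\cup S$ with $|S|<|R|$, although $K$ is closed.
By Theorem~\ref{thm:grid}, this graph has an $|R|\times|R|$ grid minor with the roots along one side.

Divide this side into $p$ intervals of equal length.
The \emph{pattern} of a pod is the sequence of the intervals that contain its roots.
A \emph{group} consists of three pods with the same type and pattern.
We choose $t$ groups of each type present, so that different groups use disjoint sets of intervals.
This can be done greedily.
At any time at most $6t$ intervals are in use, and at most $6t\cdot6N/p<N/2$ pods have a root in them.
So more than $2p^3$ pods of each type remain, and three of them share a pattern.

Consider a group.
Its \emph{home} is an interval that occurs most often in its pattern.
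At most two roots of its first pod lie outside the home, and they lie in different intervals.
For each such root, reserve one of the other two pods.
Walk along the side of the grid, within the interval, to the root of the reserved pod.
Then continue through the arms and the body of that pod to one of its roots in the home.
In this way, the outer ends of the first pod are joined to distinct roots in the home by disjoint paths that avoid its body.
The paths of different groups are disjoint.

It remains to pair these roots.
For a bipod, pair its two roots.
For tripods, repeatedly take a sum group and a copy group whose homes are consecutive among the remaining homes, and pair their roots in nested order.
The resulting pairing is non-crossing.
So it can be realized by disjoint paths in the grid that meet the rooted side only in their ends.
This gives the $t$ disjoint sets.

\section{Proofs of Theorem~\ref{thm:main} and the corollaries}\label{sec:main}

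\begin{proof}[Proof of Theorem~\ref{thm:main}]
Solve the linear relaxation.
If it is infeasible, so is \eqref{IP}.
If it is unbounded, then \eqref{IP} is unbounded or infeasible, and we decide which by setting $w=0$.
So let $x^*$ be an optimal solution of the relaxation.
If \eqref{IP} is feasible, then it has an optimal solution $x$ with $\|x-x^*\|_\infty\le n\Delta$ \cite{CGST}.
As the program is $k$-block-sparse, there are $(n\Delta)^{O(k)}$ candidates for the restriction of $x$ to a block.

Enumerate all sets $X$ of at most $g(\Delta)$ blocks and all candidate values on them.
Each row that meets $X$ is now determined, or it becomes a bound on one variable.
After translating by $\lfloor x^*\rfloor$, all variables have bounds of absolute value at most $n\Delta+1$.
The program splits into one program for each component $Y$ of $Q-X$.

If $\A[Y]$ is TU, which we can test in polynomial time \cite{Seymour80}, we solve a linear program.
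Otherwise, we try all choices of eight unit rows and both orientations.
For each choice we run the algorithm of Lemma~\ref{lem:frame}, followed by that of Proposition~\ref{prop:solve} with redundant right-hand sides for the unit rows.
We abandon a choice if a step fails or exceeds its time bound, and we keep the best feasible vector found.
By \eqref{eq:extra}, some choice yields an optimal solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:laminar}]
Appending unit rows and negated copies of rows preserves total $\Delta$-modularity.
The blocks of $\Inc(G)^\top$ are the maximal proper hyperedges and the remaining single vertices.
So the programs in (i), and the programs with matrix $\Inc(G)^\top$ in (ii), are $k$-block-sparse.

For matchings, start from $\Inc(G)x\le\boldsymbol 1$, $x\ge0$.
Replace the variable of each hyperedge of size $2$ by two copies, one in each vertex row, and add an equation between them.
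This creates no larger subdeterminant.
Indeed, if a submatrix contains the new row, we pivot on it, and otherwise both copies have at most one non-zero entry.
Every block is now covered by the rows of the vertices of one proper hyperedge, or by the row of one vertex.
So the program is $k$-block-sparse.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hitting}]
Apply Theorem~\ref{thm:structure} to $\Inc(G)^\top$, and delete the vertices in $X$.
Each hyperedge that meets $X$ keeps at most one vertex.
So the remaining incidence matrix can be made TU by changing signs, and so can its submatrices.
The incidence matrix of a tree house or an avocado is not TU, while all its proper submatrices are \cite{CNP}.
Its support graph is not a cycle, so every induced cycle gives a TU, and hence singular, submatrix.
By \ref{R2}, a TU signing would arise from this matrix by scaling rows and columns, which is impossible.
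\end{proof}

\section{Future directions}\label{sec:future}

We use block-sparsity only to enumerate the values on the $g(\Delta)$ exceptional blocks.
For proper hyperedges that form a laminar family, two cases are therefore left open: unbounded quotas on large hyperedges, and the matching problem with hyperedges of unbounded size.
Theorem~\ref{thm:structure} applies in both cases, so the remaining difficulty lies in a bounded number of blocks.

The laminar hypergraphs of \cite{CNP} may also contain arbitrary hyperedges of size $3$.
These can merge all variables into a single block, and then Theorem~\ref{thm:structure} gives no information.
We ask whether every totally $\Delta$-modular matrix with at most three non-zero entries per row can be made TU by changing signs, once a number of \emph{columns} bounded in terms of $\Delta$ has been deleted.

Finally, our algorithm is not strongly polynomial as stated, and its exponent depends on $\Delta$ and $k$.
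We have made no attempt to optimize the function $g$.

\end{document}
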